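# Local Privacy, Bounded Communication and Single-Message Shuffling Are Equivalent up to Logarithms for One-Round Population Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mechanisms for private vector aggregation are usually found one domain at a time, especially at the large local budgets used in the shuffle model. This study treats one-round estimation of the mean of an arbitrary distribution on an arbitrary finite set of vectors, with error measured in an arbitrary norm. We characterize the minimax risk in three models by a single quantity $\Gamma_n(\chi)$. The parameter is $\chi=(e^\epsilon-1)^2/e^\epsilon$ under $\epsilon$-local differential privacy, $\chi=B-1$ for non-private public-coin protocols with $B$-ary messages, and $\chi=n\epsilon_c^2$ for single-message $(\epsilon_c,\delta)$-private shuffle protocols. The last case assumes $\epsilon_c\le1$ and $4e^{-n/64}\le\delta\le\epsilon_c^2/(20n)$. Upper and lower bounds differ by a factor polylogarithmic in $n$, $2+\chi$ and, for shuffling, $1/\delta$. The factor does not depend on the dimension, the domain or the norm. Up to this factor, $\epsilon$-local privacy costs the same as restricting messages to about $e^\epsilon$ symbols (for $\epsilon\ge1$), and amplifying a pure local randomizer is an optimal use of one shuffled message. The main tool extends the Donoho–Liu theory of linear functionals over convex models from scalars to vectors in any norm. The results are information-theoretic.

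## 1 Introduction

Local differential privacy (LDP) lets users randomize their own records before an untrusted server collects them. The shuffle model adds an anonymous channel, which permits a local budget $\epsilon$ of order $\log n$ while keeping a strong guarantee for the collection as a whole. In both settings, devices also limit the length of each report.

Wang et al. [1] study these constraints for $s$-sparse ternary vectors of dimension $d$. For $\epsilon\le1$ and enough users, they show that the minimax squared error has order $ds/(n\epsilon^2)$. They attain it with two hashing mechanisms, Collision and CoCo, which they then place behind a shuffler. Their work raises three questions. What is the optimal error on other domains and at large budgets? Is hashing a sparse vector a special device or a general one? Does one lose anything by building a shuffle protocol from a local mechanism?

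### 1.1 General Vector Aggregation

We let the domain be any finite set $\mathcal X\subset\mathbb R^d$ and the loss be any norm. Quantized gradients and key-value records under Euclidean loss are examples. So are histograms under total variation loss, covariance matrices under the operator norm, and workloads of linear queries under maximum error.

### 1.2 Existing Results

Rates at every budget are known for special domains, including the simplex and the Euclidean ball [2], [3]. Chen, Kairouz and Özgür [3] show on these two domains that the more stringent of the privacy and communication constraints determines the error. For general domains, Błasiok et al. [4] treat Euclidean loss with a gap polynomial in the inverse accuracy, and Edmonds, Nikolov and Ullman [5] treat maximum error. Their optimality results concern small $\epsilon$.

Private reports can always be compressed [6], [7]. The converse is the difficult direction, and it is false for general tasks. Distinguishing Bernoulli$(0)$ from Bernoulli$(\gamma)$ takes $O(1/\gamma)$ one-bit reports, but $\Omega(1/\gamma^2)$ reports under $1$-LDP [8].

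Even for means, adding randomized response to a good compressor can fail. Suppose that $x$ is a standard basis vector and the user reports whether $x=e_j$, for a public random $j$. The resulting unbiased estimate has variance at most $d$. After randomized response with $\epsilon=1$, its variance has order $d^2$.

### 1.3 Our Contributions

We assign a parameter $\chi$ to each model.

| Model | Parameter $\chi$ |
|---|---|
| $\epsilon$-LDP, any $\epsilon>0$ | $\chi_\epsilon=(e^\epsilon-1)^2/e^\epsilon$ |
| $B$-ary messages with public coins, no privacy | $B-1$ |
| One shuffled message, $(\epsilon_c,\delta)$-DP | $n\epsilon_c^2$ |

- **One formula for three models.** For every finite domain, every norm and every $n\ge2$, the one-round minimax risk $\mathfrak M_n$ for the population mean satisfies
$$\frac{c\,\Gamma_n(\chi)}{\log(n(2+\chi))}\le\mathfrak M_n\le C\log^3 n\cdot\Gamma_n(\chi).$$
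For shuffling we assume $\epsilon_c\le1$ and $4e^{-n/64}\le\delta\le\epsilon_c^2/(20n)$, and the upper bound has an extra factor $\log(4/\delta)$ (Theorems 4 and 5).
- **Minimax risk for any channel and norm.** For any compact convex model observed through a finite channel, an *entropy modulus* of a single observation determines the risk. The loss is polylogarithmic in $n$ and the channel's leakage (Theorems 1 and 2).
- **A universal form of mechanism.** Encoding the input as a set of signed features, hashing one feature and applying randomized response attains all three upper bounds (Theorem 3).
- **Completeness of packing arguments.** Up to logarithmic factors, the risk with $B$-ary messages is always certified by a random packing that no partition of the domain into $B$ cells separates well (Theorem 6).

Section 2 gives definitions and Section 3 discusses related methods. Section 4 proves lower bounds. Sections 5 and 6 give the estimator and the mechanism. Section 7 treats shuffling, Section 8 gives the packing characterization, and Section 9 concludes.

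## 2 Preliminaries

Logarithms are natural unless a base is shown. The symbols $c,C$ denote positive universal constants, and $n\ge2$ throughout.

| Notation | Description |
|---|---|
| $\mathcal X$, $\lVert\cdot\rVert$ | a finite subset of $\mathbb R^d$ and a norm |
| $\theta(P)$ | the mean of a distribution $P$ on $\mathcal X$ |
| $Q_x$, $QP$ | output laws of a channel $Q$ on input $x$ and on input drawn from $P$ |
| $\mathsf H$, $I$ | Shannon entropy and mutual information |
| $e_k(S)$ | least radius at which $2^{k-1}$ closed balls cover a compact set $S$ |

### 2.1 Channels and Divergences

Output alphabets and public seeds are finite, with no bound on their size. We write $h^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. The function $h$ is a metric, and $h^2$ is jointly convex. Moreover,
$$h^2\le\min\{\mathrm{KL}(p\|q),\|p-q\|_1\},\qquad h^2\le\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)}\le2h^2.\tag{1}$$
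If $p\le Mq$, the standard inequality $t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2$ gives
$$\mathrm{KL}(p\|q)\le(2+\log M)\,h^2(p,q).\tag{2}$$

The *leakage* and the *radius* of a channel are
$$\Lambda(Q)=\sum_z\max_xQ_x(z),\qquad \operatorname{rad}(Q)=\min_\mu\max_x\chi^2(Q_x\|Q\mu).$$
Here $\mu$ ranges over distributions on $\mathcal X$, and $\chi^2(p\|q)=\sum_z(p(z)-q(z))^2/q(z)$.

### 2.2 Privacy and Communication Models

In a *one-round protocol*, a public seed $S$, independent of the data, selects channels $Q^{S,1},\dots,Q^{S,n}$. User $i$ passes her record through $Q^{S,i}$, and the server sees the seed and all outputs. The protocol is *$\epsilon$-LDP* if every channel satisfies $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$. It is *$B$-ary* if every channel has at most $B$ outputs.

In a *single-message shuffle protocol*, all users independently apply one channel $\mathcal R$, and the server sees the outputs in uniformly random order. The protocol is $(\epsilon_c,\delta)$-DP if the laws $p,q$ of this view satisfy $\sum(p-e^{\epsilon_c}q)_+\le\delta$ for every two datasets differing in one record. The channel $\mathcal R$ need not be locally private.

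### 2.3 Minimax Risks

Records are drawn independently from an unknown $P\in\mathcal P$. The risk of a protocol and an estimator is
$$\sup_{P\in\mathcal P}\mathbb E\|\widehat\theta-\theta(P)\|.$$
Its infimum in the three models is denoted by $\mathfrak M_n^{\rm loc}(\epsilon)$, $\mathfrak M_n^{\rm com}(B)$ and $\mathfrak M_n^{\rm shuf}(\epsilon_c,\delta)$.

In Theorems 1 and 2, $\mathcal P$ may be any compact convex set of distributions on $\mathcal X$. In all other theorems it is the set of all distributions on $\mathcal X$.

## 3 Closely Related Works

### 3.1 General Minimax Theory

**Scalar functionals.** Donoho and Liu [9] characterize the risk for real-valued linear functionals over convex models by a Hellinger modulus of continuity. Juditsky and Nemirovski [10] give non-asymptotic versions, and Rohde and Steinberger [11] develop a private counterpart. The first term of our modulus is the Donoho–Liu modulus, up to a constant.

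**Metric entropy.** Birgé [12] and Yang and Barron [13] characterize risks by entropy when the loss is comparable to the information distance. Neykov [14] does so for convex Gaussian sequence models. Our loss can be unrelated to that distance, and the model can have arbitrarily many nuisance parameters. We use the information chain rule, as in [13], together with posterior resampling and a chaining argument in the spirit of Dudley's.

### 3.2 Local and Shuffle Mechanisms

**Information constraints.** Acharya, Canonne and Tyagi [15] derive privacy and communication lower bounds from chi-square contraction. Duchi and Rogers [16] transfer communication lower bounds to privacy. Our results also permit transfers in the other direction.

**Hashing.** Local hashing for one item is analyzed in [17]. The mechanisms of [1] extend it to sets of signed items, and CoCo arranges that all items survive conflicts with equal probability. We borrow this idea and implement it by correlated sampling [18], [19] from a Poisson process, as in [20].

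**Shuffling.** Cheu et al. [21] show that a single-message randomizer is $(\epsilon_c+\log n,\delta)$-locally private. For small $\epsilon_c$, this leaves a polynomial gap in $e^\epsilon$ from the amplification bound of [22]. Shvets [23] uses chi-square divergence as a shuffle budget, and Takagi and Liew [24] optimize vector mechanisms for shuffling. Our comparison ignores logarithmic factors and applies to every domain and norm.

## 4 Minimax Lower Bounds

We measure a channel by the size of the sets of means that it nearly confuses.

**Definition 1 (Entropy modulus).** For $P_0\in\mathcal P$ and $r>0$, let
$$\Theta_Q(P_0,r)=\{\theta(P):P\in\mathcal P,\ h^2(QP,QP_0)\le r\}.$$
With $k$ ranging over positive integers, define
$$\omega_n(Q)=\sup_{k\ge1}\ \sup_{P_0\in\mathcal P}e_k\big(\Theta_Q(P_0,k/n)\big),\qquad \Gamma_n(\chi)=\inf_{\operatorname{rad}(Q)\le\chi}\omega_n(Q).$$

These quantities involve the law of only one message.

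**Lemma 1 (Scaling).** For $A\ge1$,
$$e_k(\Theta_Q(P_0,Ar))\le A\,e_k(\Theta_Q(P_0,r)),\qquad\Gamma_n(\chi/A)\le A\,\Gamma_n(\chi).$$

*Proof.* Replace $P$ by $P_0+(P-P_0)/A$. This divides $\theta(P)-\theta(P_0)$ by $A$ and, by convexity, divides $h^2(QP,QP_0)$ by at least $A$. The first claim follows. Next, erase the output of $Q$ with probability $1-1/A$. This divides both $\chi^2$ and $h^2$ by $A$, so the second claim follows from the first. ∎

The *average channel* $\bar Q$ of a protocol draws a seed $S$ and a uniform $i\in[n]$, then outputs $(S,i,z)$ with $z\sim Q^{S,i}_x$.

**Theorem 1.** Let $\mathcal P$ be compact and convex. Suppose that all channels of a one-round protocol have leakage at most $\Lambda$. If some estimator has error at most $\alpha$ with probability at least $3/4$ under every $P\in\mathcal P$, then
$$\omega_n(\bar Q)\le C\alpha\log(n\Lambda).$$

*Proof.* See Appendix A. ∎

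Both privacy and a small alphabet bound the radius.

**Lemma 2.** An $\epsilon$-LDP protocol has $\operatorname{rad}(\bar Q)\le\chi_\epsilon$, and its channels have leakage at most $e^\epsilon\le\chi_\epsilon+2$. A $B$-ary protocol has $\operatorname{rad}(\bar Q)\le B-1$, and its channels have leakage at most $B$.

*Proof.* The leakage bounds are immediate. Under LDP, the ratio $\bar Q_x/\bar Q\mu$ lies in $[e^{-\epsilon},e^\epsilon]$ and has mean one under $\bar Q\mu$. Its variance is therefore at most $(e^\epsilon-1)(1-e^{-\epsilon})=\chi_\epsilon$.

For the $B$-ary case we use an optimality argument of Kiefer–Wolfowitz type [25]. Index the channels by $j=(S,i)$, with probabilities $w_j$, and discard outputs that no input can produce. Let $\mu$ maximize $\sum_jw_j\sum_z\log Q^j\mu(z)$. The derivative towards the point mass at $x$ is nonpositive, so
$$\sum_jw_j\sum_z\frac{Q^j_x(z)}{Q^j\mu(z)}\le B.$$
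Since $Q_x^j(z)^2\le Q_x^j(z)$, the left side is at least $1+\chi^2(\bar Q_x\|\bar Q\mu)$. ∎

## 5 Optimal Estimation in Every Norm

We next show that the modulus is attainable.

**Theorem 2.** Let $\mathcal P$ be compact and convex, and let $Q$ be any channel. There is an estimator based on $n$ independent samples from $QP$ such that
$$\sup_{P\in\mathcal P}\mathbb E\|\widehat\theta-\theta(P)\|\le C\log^2n\cdot\omega_n(Q).$$

The proof compares the true distribution with a posterior sample. We describe the difference of their means and repeatedly halve the entropy of the description. Each halving loses only a small additive amount of the difference, and a description of constant entropy captures very little of it.

Fix a finitely supported prior on $\mathcal P$. Draw $P$ from it, draw $Z_1,\dots,Z_n$ independently from $QP$, and write $Z^t=(Z_1,\dots,Z_t)$. Given $Z^n$, draw $P'$ from the posterior, independently of $P$. Then $(P',Z^n)$ has the same law as $(P,Z^n)$.

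A *description* is any function $U$ of $(P,P',Z^n)$. It is allowed to depend on all the samples.

**Lemma 3.** Suppose that $\mathsf H(U\mid Z^t)\le\eta$, $m\ge1$ and $t+m\le n$. There is a deterministic $t'\in\{t,\dots,t+m-1\}$ such that the random distributions
$$P_0=\mathbb E[P\mid Z^{t'}],\qquad P_1=\mathbb E[P\mid U,Z^{t'}],\qquad P_2=\mathbb E[P'\mid U,Z^{t'}]$$
lie in $\mathcal P$ and satisfy
$$\mathbb E\big[h^2(QP_1,QP_0)+h^2(QP_2,QP_0)\big]\le8\eta/m.$$

*Proof.* Membership in $\mathcal P$ follows from convexity. Define $P_0,P_1,P_2$ at each time $j$ in the stated range, and let $R$ be the law of $Z_{j+1}$ given $(U,Z^j)$. The law of $Z_{j+1}$ given $Z^j$ is $QP_0$, so
$$\mathbb E\,h^2(R,QP_0)\le I(U;Z_{j+1}\mid Z^j).$$

The law of $Z_{j+1}$ given $(P,Z^j)$ is $QP$. Average over $P$ given $(U,Z^j)$ and use joint convexity of KL to obtain
$$\mathbb E\,h^2(R,QP_1)\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z_{j+1}\mid U,P,Z^j)\,\big\|\,QP\big)=I(U;Z_{j+1}\mid P,Z^j).$$
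Since $(P',Z^n)$ has the law of $(P,Z^n)$, the same argument gives
$$\mathbb E\,h^2(R,QP_2)\le I(U;Z_{j+1}\mid P',Z^j).$$

By the chain rule, each of these three informations sums over $j$ to at most $\mathsf H(U\mid Z^t)\le\eta$. Now apply $h^2(QP_i,QP_0)\le2h^2(R,QP_i)+2h^2(R,QP_0)$ and choose the best $j$. ∎

*Proof of Theorem 2.* Write $\omega=\omega_n(Q)$ and set
$$J=\lceil\log_2n\rceil,\qquad m=\lfloor n/(J+1)\rfloor\ge1,\qquad a=24(n/m)\,\omega.$$
Note that $n/m\le2(J+1)$. Let $\Delta=\theta(P)-\theta(P')$, and define
$$\Phi(U,t)=\mathbb E\big\|\mathbb E[\Delta\mid U,Z^t]\big\|.$$
By Jensen's inequality, $\Phi(U,t)$ is nondecreasing in $t$.

*Step 1: the initial description.* Since $h^2\le2$, the term $k=2n$ of the modulus covers all of $\theta(\mathcal P)$ by $2^{2n-1}$ balls of radius $\omega\le a$. Let $U_0$ name a ball containing $\theta(P)$ and a ball containing $\theta(P')$. Both $\Delta$ and $\mathbb E[\Delta\mid U_0]$ are within $2a$ of the difference of the centers. Hence
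$$\mathsf H(U_0)\le3n,\qquad\Phi(U_0,0)\ge\mathbb E\|\Delta\|-4a.$$

*Step 2: halving the entropy.* Suppose that $\mathsf H(U\mid Z^t)\le\eta$ and $t+m\le n$. Apply Lemma 3, and for $i=1,2$ put
$$r_i=h^2(QP_i,QP_0),\qquad k_i=\max\{1,\lceil mr_i/24\rceil\}.$$
By Lemma 1, $\Theta_Q(P_0,24k/m)$ has a cover by $2^{k-1}$ balls of radius $a$. Fix such a cover for each $k$ and each value of $Z^{t'}$. Let $U'$ record, for $i=1,2$, the integer $k_i$ and a ball of the corresponding cover that contains $\theta(P_i)$.

Give weight $4^{-k}$ to each ball at level $k$. These weights sum to less than one, so Gibbs' inequality yields
$$\mathsf H(U'\mid Z^{t'})\le(\log4)\,\mathbb E(k_1+k_2)\le(\log4)(2+\eta/3)\le3+\eta/2.$$

The vector $\mathbb E[\Delta\mid U,Z^{t'}]=\theta(P_1)-\theta(P_2)$ is within $2a$ of the difference of the two centers. That difference is determined by $(U',Z^{t'})$, which is itself a function of $(U,Z^{t'})$. By the tower property, $\mathbb E[\Delta\mid U',Z^{t'}]$ is also within $2a$ of it. Therefore
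$$\Phi(U',t')\ge\Phi(U,t')-4a\ge\Phi(U,t)-4a.$$

*Step 3: constant entropy.* Apply Step 2 a total of $J$ times. We obtain $U$ and $t\le Jm$ with
$$\mathsf H(U\mid Z^t)\le6+3n2^{-J}\le9,\qquad\mathbb E\|\Delta\|\le\Phi(U,t)+4(J+1)a.$$
One more application of Lemma 3 gives $\mathbb E(r_1+r_2)\le72/m$. Lemma 1 with $k=1$ gives $\|\theta(P_i)-\theta(P_0)\|\le2\omega\max\{1,nr_i\}$. Consequently,
$$\Phi(U,t)\le\mathbb E\|\theta(P_1)-\theta(P_2)\|\le2\omega(2+72n/m).$$
Altogether, $\mathbb E\|\Delta\|\le C(J+1)^2\omega$.

*Step 4: removing the prior.* By Jensen's inequality, the posterior mean has Bayes risk at most $\mathbb E\|\Delta\|$. Estimators with values in $\theta(\mathcal P)$ form a compact convex set. The Bayes risk is continuous and convex in the estimator, and affine in the prior. The minimax theorem thus gives one estimator satisfying the bound for every $P\in\mathcal P$. ∎

## 6 Optimal Hashing Mechanism

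From now on $\mathcal P$ contains all distributions on $\mathcal X$. By Theorem 2, a private mechanism does not have to simulate the messages of a given channel. It only has to preserve that channel's Hellinger distances. It suffices to do so after mixing the input law with a fixed background $\mu$, because this changes the mean by a known affine map.

Fix $\chi>0$, a channel $Q$ and a distribution $\mu$ with $\chi^2(Q_x\|Q\mu)\le\chi$ for all $x$. Let $\nu=Q\mu$, with support $\mathcal Z$, and put
$$\ell_x=Q_x/\nu,\qquad\tau=\min\{1,\sqrt\chi\},\qquad\bar\chi=\max\{1,\chi\},\qquad B_\chi=\max\{2,\lceil\chi\rceil\}.$$
Then $\chi=\tau^2\bar\chi$ and $\bar\chi\le B_\chi\le2\bar\chi$. Let $a_x$ be the function $\ell_x-1$ clipped to $[-\tau n\bar\chi,\tau n\bar\chi]$.

A *feature* is a triple $(z,b,u)\in\mathcal Z\times\{-1,1\}\times[0,n\bar\chi]$. Give features the measure $\lambda$ with density $\nu(z)(1+u/\bar\chi)$. The factor $1+u/\bar\chi$ oversamples rare, highly informative outputs. Encode $x$ by the set
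$$Y_x=\{(z,b,u):u<b\,a_x(z)/\tau\}.$$
Since $\mathbb E_\nu|a_x|\le\min\{2,\sqrt\chi\}\le2\tau$ and $\mathbb E_\nu a_x^2\le\chi$,
$$\lambda(Y_x)=\frac{\mathbb E_\nu|a_x|}{\tau}+\frac{\mathbb E_\nu a_x^2}{2\tau^2\bar\chi}\le\frac52.$$
Adjoin a dummy interval $[0,3]$ with Lebesgue measure, and pad each $Y_x$ with an initial segment so that $\lambda(Y_x)=3$.

**Definition 2 (Layered hashing mechanism).**

1. Draw a Poisson process $\Pi$ of intensity $\lambda$. Give each point $y$ an independent uniform priority in $[0,1]$ and an independent uniform bucket $\beta_y\in[B_\chi]$.
2. Let $H(x)$ be the bucket of the highest-priority point of $\Pi\cap Y_x$. If this set is empty, use a further independent uniform bucket.
3. With probability $\tau/3$, report $W=H(x)$. Otherwise report an independent uniform bucket.

The channel $K$ outputs $(H,W)$. Its alphabet is finite because $H$ is a map from $\mathcal X$ to $[B_\chi]$. With public coins, each user receives an independent $H$ and sends only $W$.

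**Proposition 1.** If $\chi\le\chi_\epsilon$, the mechanism is $\epsilon$-LDP for every value of $H$.

*Proof.* Output probabilities differ by a factor at most $1+\tau B_\chi/(3-\tau)\le1+\tau\bar\chi$. Moreover, $\tau\bar\chi=\max\{\chi,\sqrt\chi\}\le e^\epsilon-1$. ∎

**Theorem 3.** The layered hashing mechanism satisfies $\omega_n(K)\le C\log n\cdot\omega_n(Q)$.

*Proof.* See Appendix B. ∎

**Theorem 4 (Privacy and communication).** For every finite domain, every norm, every $n\ge2$, every $\epsilon>0$ and every integer $B\ge2$,
$$\frac{c\,\Gamma_n(\chi)}{\log(n(2+\chi))}\le\mathfrak M_n\le C\log^3n\cdot\Gamma_n(\chi)$$
holds in each of the following cases:

1. $\mathfrak M_n=\mathfrak M_n^{\rm loc}(\epsilon)$ and $\chi=\chi_\epsilon$.
2. $\mathfrak M_n=\mathfrak M_n^{\rm com}(B)$ and $\chi=B-1$.
3. $\mathfrak M_n$ is the one-round risk under both constraints, and $\chi=\min\{\chi_\epsilon,B-1\}$.

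*Proof.* By Markov's inequality, the error is at most four times the risk with probability at least $3/4$. Theorem 1 and Lemma 2 give the lower bounds.

For the upper bounds, take any $Q$ of radius at most $\chi$ and form $K$. Proposition 1 gives privacy in cases 1 and 3, and $B_\chi\le B$ in cases 2 and 3. Theorems 2 and 3 bound the risk by $C\log^3n\cdot\omega_n(Q)$. Take the infimum over $Q$. ∎

For $\epsilon\ge1$, the numbers $\chi_\epsilon$ and $\lceil e^\epsilon\rceil-1$ are within a constant factor. By Lemma 1, $\mathfrak M_n^{\rm loc}(\epsilon)$ and $\mathfrak M_n^{\rm com}(\lceil e^\epsilon\rceil)$ are therefore within a factor $C(\epsilon+\log n)\log^3n$ of each other. In particular, every lower bound on $\mathfrak M_n^{\rm loc}$ at a constant budget holds for one-bit protocols, up to a factor $O(\log^4n)$.

## 7 Optimality in the Shuffle Model

### 7.1 Upper Bounds

We use Theorem 3.1 of Feldman, McMillan and Talwar [22]. It states that if $e^\epsilon\le n/(16\log(2/\delta))$, then $n$ shuffled outputs of an $\epsilon$-LDP channel are $(\epsilon',\delta)$-DP with
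$$\epsilon'\le\log\left(1+\frac{e^\epsilon-1}{e^\epsilon+1}\left(8\sqrt{\frac{e^\epsilon\log(4/\delta)}n}+\frac{8e^\epsilon}n\right)\right).$$
In our notation, this implies
$$\epsilon'\le16\sqrt{\chi_\epsilon\log(4/\delta)/n}.\tag{3}$$

### 7.2 Lower Bounds

Conversely, every shuffle randomizer is close to a channel of small radius.

**Lemma 4.** Let $0<\epsilon_c\le1$ and $\delta\le\epsilon_c^2/(20n)$. If shuffling $\mathcal R$ is $(\epsilon_c,\delta)$-DP, there is a channel $Q$ with
$$\max_x\mathrm{TV}(Q_x,\mathcal R_x)\le\delta,\qquad\Lambda(Q)\le3n+1,\qquad\operatorname{rad}(Q)\le9n\epsilon_c^2.$$

*Proof.* See Appendix C. ∎

**Theorem 5 (Single-message shuffling).** Let $0<\epsilon_c\le1$ and $4e^{-n/64}\le\delta\le\epsilon_c^2/(20n)$. For every finite domain and every norm,
$$\frac{c\,\Gamma_n(n\epsilon_c^2)}{\log n}\le\mathfrak M_n^{\rm shuf}(\epsilon_c,\delta)\le C\log^3n\,\log(4/\delta)\cdot\Gamma_n(n\epsilon_c^2).$$
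The upper bound is attained by shuffling a pure LDP layered hashing mechanism.

*Proof.* For the lower bound, the error is at most five times the risk with probability at least $4/5$. Replacing $\mathcal R$ by the channel of Lemma 4 changes this probability by at most $n\delta\le1/20$. The server can shuffle the messages itself, so Theorem 1 applies. Lemma 1 removes the factor $9$.

For the upper bound, choose $\epsilon$ with $\chi_\epsilon=n\epsilon_c^2/(256\log(4/\delta))$. The condition for (3) holds because $e^\epsilon\le\chi_\epsilon+2$ and $n\ge64\log(4/\delta)$. Each user draws her own $H$ and sends $(H,W)$ as one message. By (3), this protocol is $(\epsilon_c,\delta)$-DP. The messages are independent and identically distributed, so shuffling does not change their joint law. Theorems 2 and 3 and Lemma 1 give the bound. ∎

## 8 Characterization by Packings and Partitions

The quantity $\Gamma_n$ is an infimum over channels. For lower bounds, a supremum over hard instances is more useful.

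A *$(k,\alpha)$-family* is a tuple $\mathcal F=(P_0;P_1,\dots,P_M)$ with $M=2^{k-1}+1$, in which the means of $P_1,\dots,P_M$ are pairwise more than $\alpha$ apart. For a channel $Q$, put
$$D(Q,\mathcal F)=\frac1M\sum_{i=1}^Mh^2(QP_i,QP_0).$$
View a partition $g:\mathcal X\to[B]$ as a deterministic channel. Let $\alpha_n^*(B)$ be the supremum of those $\alpha$ for which some $k$ and some finitely supported random $(k,\alpha)$-family satisfy
$$\max_g\mathbb E\,D(g,\mathcal F)\le k/n.$$
The supremum of the empty set is taken to be zero.

**Theorem 6.** For every finite domain, every norm, every $n\ge2$ and every integer $B\ge2$,
$$\frac{c\,\alpha_n^*(B)}{\log(nB)}\le\mathfrak M_n^{\rm com}(B)\le C\log^3n\cdot\alpha_n^*(B).$$

*Proof.* See Appendix D. ∎

By Theorems 4 and 5, the same packings characterize the local and shuffle risks up to logarithmic factors whenever $\chi\ge1$.

## 9 Conclusion

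For one-round estimation of a population mean over all distributions on a finite domain, local privacy, bounded communication and single-message shuffling act through one parameter, the chi-square radius of the channel. Up to logarithmic factors, and in the stated range of shuffle parameters, the resulting risk is an entropy modulus and is attained by hashing a set of signed features.

The comparison of models concerns population means. It does not extend to the empirical mean of a fixed dataset, since one bit reveals a binary record exactly. We also make no claim of computational efficiency: the mechanism starts from a nearly optimal channel, and the estimator comes from the minimax theorem.

**Future research.** It remains to decide whether the equivalence holds with constant factors, and whether privacy and communication remain equivalent for interactive mean estimation.

## Appendix A: Proof of the Minimax Lower Bound

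Let $A=C_0\log(n\Lambda)$ for a sufficiently large universal constant $C_0$, and let $\gamma=1/(An)$. Fix $P_0\in\mathcal P$ and $k\ge1$. For each channel $Q$ of the protocol, define
$$R_Q(z)=(1-\gamma)\,QP_0(z)+\gamma\,\frac{\max_xQ_x(z)}{\Lambda(Q)}.$$
Then $QP\le(\Lambda/\gamma)R_Q$ and $h^2(QP_0,R_Q)\le2\gamma$. By (2),
$$\mathrm{KL}(QP\|R_Q)\le\big(2+\log(\Lambda An)\big)\big(2h^2(QP,QP_0)+4\gamma\big).$$

Let $\mathbb P_P$ be the joint law of the seed and the messages. Let $\mathbb Q$ be the law with the same seed and with messages drawn independently from the corresponding $R_Q$. We have
$$\mathbb E_S\sum_ih^2(Q^{S,i}P,Q^{S,i}P_0)=n\,h^2(\bar QP,\bar QP_0).$$
Thus, whenever $h^2(\bar QP,\bar QP_0)\le k/(An)$,
$$\mathrm{KL}(\mathbb P_P\|\mathbb Q)\le\frac{6k(2+\log(\Lambda An))}{A}\le\frac k{20}.\tag{4}$$

Suppose that $M=2^{k-1}+1$ such distributions have means pairwise more than $2\alpha$ apart. The events that the estimate is within $\alpha$ of each mean are disjoint. One of them has probability at most $1/M$ under $\mathbb Q$, and at least $3/4$ under its own distribution. By data processing, the corresponding divergence is at least the binary divergence $\mathrm{kl}(3/4,1/M)$.

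This binary divergence exceeds $0.13$ for every $k$, and it is at least $0.51(k-1)-0.57$. The first bound contradicts (4) for $k\le2$, and the second does so for $k\ge3$.

A maximal separated set therefore has at most $2^{k-1}$ points, so $e_k(\Theta_{\bar Q}(P_0,k/(An)))\le2\alpha$. Lemma 1 gives $\omega_n(\bar Q)\le2A\alpha$. ∎

## Appendix B: Proof of the Hashing Guarantee

For $f:\mathcal Z\to\mathbb R$, define $F(z,b,u)=bf(z)/(1+u/\bar\chi)$, and let $F=0$ on dummy features. Direct integration gives
$$\tau\int_{Y_x}F\,d\lambda=\mathbb E_\nu[fa_x],\qquad\tau\int_{Y_x}F^2\,d\lambda\le\mathbb E_\nu[f^2|a_x|],$$
$$\int F^2\,d\lambda=2\bar\chi\log(1+n)\,\mathbb E_\nu f^2.$$
Consider the statistic
$$T=\sum_{y\in\Pi}F(y)\big(\mathbf 1[\beta_y=W]-1/B_\chi\big).$$

On input $x$, the user reports the bucket of a selected point with probability $(\tau/3)(1-e^{-3})$. In that case the selected point $y$ has law $\lambda|_{Y_x}/3$ and contributes $F(y)(1-1/B_\chi)$ to $T$.

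Condition on the points, their priorities, the coin in step 3 and $W$. All other summands are then independent and centered, with variances at most $F(y)^2/B_\chi$. Since $|a_x|\le1+\ell_x$ and $B_\chi\ge\bar\chi$, we obtain
$$\mathbb E_xT=c_1\mathbb E_\nu[fa_x],\qquad\mathbb E_xT^2\le3\log(1+n)\,\mathbb E_\nu[f^2(1+\ell_x)],\tag{5}$$
where $c_1=(1-e^{-3})(1-1/B_\chi)/9\ge1/20$.

Given $(H,W)$, the law of the marked process does not depend on $x$. We may therefore replace $T$ by $\mathbb E[T\mid H,W]$, a function of the output of $K$, and (5) still holds.

Fix distributions $P,P'$. A subscript $P$ denotes averaging over $x\sim P$. Set
$$w=2+\ell_P+\ell_{P'},\qquad f=\frac{a_P-a_{P'}}w,\qquad V=\mathbb E_\nu\frac{(a_P-a_{P'})^2}w.$$
Cauchy–Schwarz, (1) and (5) give
$$c_1^2V^2=(\mathbb E_PT-\mathbb E_{P'}T)^2\le2h^2(KP,KP')\big(\mathbb E_PT^2+\mathbb E_{P'}T^2\big)\le6\log(1+n)\,h^2(KP,KP')\,V.$$
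Hence $V\le C\log n\cdot h^2(KP,KP')$.

It remains to account for clipping. The remainder $r_x=\ell_x-1-a_x$ satisfies
$$|r_x|\le1+\ell_x,\qquad\mathbb E_\nu|r_x|\le\frac{\chi}{\tau n\bar\chi}\le\frac1n.$$
Thus $|r_P-r_{P'}|\le w$, and $\mathbb E_\nu[(r_P-r_{P'})^2/w]\le2/n$.

Write $\widetilde P=(P+\mu)/2$ and $\widetilde P'=(P'+\mu)/2$. The density of $Q\widetilde P$ with respect to $\nu$ is $(1+\ell_P)/2$. By (1),
$$h^2(Q\widetilde P,Q\widetilde P')\le\frac12\mathbb E_\nu\frac{(\ell_P-\ell_{P'})^2}w\le V+\frac2n\le C\log n\cdot h^2(KP,KP')+\frac2n.$$
Since $\theta(P)=2\theta(\widetilde P)-\theta(\mu)$, every $k\ge1$ satisfies
$$\Theta_K(P',k/n)\subset2\,\Theta_Q\big(\widetilde P',\,Ck\log n/n\big)-\theta(\mu).$$
Lemma 1 completes the proof of Theorem 3. ∎

## Appendix C: Proof of the Radius Bound for Shuffling

Fix $x_0\in\mathcal X$ and let $\nu=\mathcal R_{x_0}$. For any $x$, let $\ell=\mathcal R_x/\nu$ on the support of $\nu$, and let $\sigma$ be the mass of $\mathcal R_x$ outside that support. Expectations below are under $\nu^n$, and a bar denotes the average of a function over the $n$ coordinates.

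The shuffled output on $(x_0,\dots,x_0)$ has law $\nu^n$. On $(x,x_0,\dots,x_0)$, it has density $\bar\ell$ with respect to $\nu^n$, together with singular mass $\sigma$. Privacy in the two directions gives
$$\sigma+\mathbb E(\bar\ell-e^{\epsilon_c})_+\le\delta,\qquad\mathbb E(e^{-\epsilon_c}-\bar\ell)_+\le\delta.\tag{6}$$

Put $v=\min\{\ell,3n\}$. Since $\ell\ge0$,
$$\bar\ell-\bar v=\sum_i(\ell(z_i)/n-3)_+\le(\bar\ell-3)_+.$$
As $e^{\epsilon_c}<3$, it follows that
$$\delta_x:=1-\mathbb E\bar v=\sigma+\mathbb E(\bar\ell-\bar v)\le\delta.\tag{7}$$

Define $Q_x=(v+\delta_x)\nu$. Both $Q_x$ and $\mathcal R_x$ dominate $v\nu$, so their total variation distance is at most $\delta$. Also $Q_{x_0}=\nu$ and $\Lambda(Q)\le3n+1$.

Let $\xi$ be the distance from $\bar v$ to $[e^{-\epsilon_c},e^{\epsilon_c}]$. By (6) and (7), $\mathbb E\xi\le3\delta$. Moreover, $\xi\le3n$ and $|\bar v-1|\le2\epsilon_c+\xi$. Therefore
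$$\chi^2(Q_x\|Q_{x_0})=n\operatorname{Var}(\bar v)\le n(8\epsilon_c^2+18n\delta)\le9n\epsilon_c^2.$$
This proves Lemma 4. ∎

## Appendix D: Proof of the Packing Characterization

A *random partition* is a channel that draws $g$ and outputs $(g,g(x))$. For such a channel $Q$, we have $D(Q,\mathcal F)=\mathbb E_gD(g,\mathcal F)$.

**Lower bound.** Revealing the users' private coins can only help the server. We may thus assume that all channels of the protocol are partitions. Given a random $(k,\alpha)$-family as in the definition of $\alpha_n^*(B)$, some realization has $D(\bar Q,\mathcal F)\le k/n$.

If $k=1$, both of its separated means lie in $\Theta_{\bar Q}(P_0,2/n)$. If $k\ge2$, Markov's inequality places more than $2^{k-2}$ of them in $\Theta_{\bar Q}(P_0,4(k-1)/n)$. In both cases Lemma 1 gives $\omega_n(\bar Q)\ge\alpha/8$. Theorem 1 and Markov's inequality give the claimed lower bound.

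**Upper bound.** Let $\alpha>\alpha_n^*(B)$. There are finitely many partitions, so the minimax theorem applies. For each $k$, it gives a random partition $Q^{(k)}$ with $D(Q^{(k)},\mathcal F)\ge k/n$ for every $(k,\alpha)$-family. Let $Q$ be the uniform mixture of these channels over the $J\le\log_2(4n)$ powers of two in $[1,2n]$.

For $1\le k'\le2n$, choose a power of two $k$ with $k\le k'<2k$. Every $(k,\alpha)$-family satisfies
$$D(Q,\mathcal F)\ge\frac k{Jn}>\frac{k'}{2Jn}.$$
Hence no set $\Theta_Q(P_0,k'/(2Jn))$ contains $2^{k-1}+1$ points pairwise more than $\alpha$ apart. Its entropy number $e_{k'}$ is therefore at most $\alpha$, and Lemma 1 gives
$$e_{k'}(\Theta_Q(P_0,k'/n))\le2J\alpha.$$
Terms with $k'>2n$ are dominated by the term $k'=2n$, since $h^2\le2$. Thus $\omega_n(Q)\le2J\alpha$. With public coins, $Q$ requires only $B$-ary messages, and Theorem 2 completes the proof. ∎
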